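# Prior Neglect Makes One Round Enough for Distributed Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-round distributed learning, $m$ machines hold $n$ examples each and send one short message apiece to a server. Can the server match a learner that pools all $N=mn$ examples? For high-dimensional linear prediction, the pooled rate is $N^{-1/2}$. Even for the squared loss, published averaging methods reach it only when $m$ is at most about $\sqrt N$. We show that one round attains this rate for any number of machines, for logistic regression and a general class of analytic losses. The features need only be bounded, the model may be misspecified, and each machine sends $n^{o(1)}$ vectors.

Our starting point is a finding of Kong, Wang and Wang (2024): experts who underweight a shared prior can be easier to aggregate than Bayesian experts. Our machines regularize far less than they would on their own. Each produces a noisy but exactly unbiased estimate of a Newton path run on the true distribution. The path has only $o(\log n)$ steps, which makes this affordable. The server then removes the remaining bias, using the average forecast as a proxy for the unknown optimal one.

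## 1 Introduction

Omar maintains a risk score for a large network of clinics. Each clinic has a modest number of patients and a long list of measurements on each. A clinic can send Omar one short message, and he cannot ask follow-up questions. The obvious plan is to have every clinic fit a regularized logistic regression and then average the models.

This plan wastes much of the data. With few patients, each clinic sensibly leans on its prior, which here is the regularizer. All clinics lean the same way, so adding clinics never removes the resulting bias. Simply dropping the regularizer does not help, because a nonlinear fit to a small sample has a bias of its own.

This leads to our question: can one round of short messages match pooled learning, however many machines share the data?

**Prior Neglect.** Kong, Wang and Wang (2024) study two experts who forecast a binary event. They find that an aggregator can do better when the experts give their common prior only partial weight. Their balancing aggregators then correct for the weight that remains, with the average forecast standing in for the unknown prior. Both ideas have counterparts in distributed learning, where a standard identity explains the benefit of neglect.

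**Observation 1.** *If $\bar u$ is the average of $m$ independent copies of $\hat u$, then in any quadratic norm*
$$\mathbb E\|\bar u-w^*\|^2=\|\mathbb E\hat u-w^*\|^2+\tfrac1m\,\mathbb E\|\hat u-\mathbb E\hat u\|^2 .$$

A machine working alone would use regularization of order $n^{-1/2}$. Ours go down to $\max\{n^{-1+o(1)},N^{-1/2}\}$. The difficulty is to keep their large variance from turning into bias when it passes through a nonlinear loss.

### 1.1 Summary of Results

**One Round Attains the Pooled Rate.** Suppose the features lie in the unit ball and the risk has a minimizer of bounded norm. For every $m$, $n$ and dimension $d$, our protocol has excess risk $O(N^{-1/2})$ with probability $9/10$ (Theorem 3). There is no logarithmic loss and no dependence on $d$. Each machine sends
$$n^{O(\log\log\log n/\log\log n)}$$
vectors. In high dimension, this rate is optimal even for a pooled learner (Claim 1).

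**Unbiased Reports of a Short Path.** An unbiased estimate of a nonlinear step consumes several independent estimates of earlier iterates. Its cost therefore grows exponentially with the number of steps, and a linearly convergent method would lose a power of $n$. We give a path with $O(\log n/\log\log n)$ steps (Theorem 1). Each step multiplies the cost by only a power of $\log\log n$ (Theorem 2).

### 1.2 Related Work

**One-Round Learning.** Zhang, Duchi and Wainwright (2013) show that averaging matches pooling for $m\lesssim\sqrt N$ when the strong convexity constant is fixed. Their bias correction extends this range, though not to all $m$. Under weak regularization, averaging local minimizers can be no better than using one machine (Shamir, Srebro and Zhang, 2014).

The closest positive results concern the squared loss. There, Zhang, Duchi and Wainwright (2015) already use local under-regularization. Without assumptions on the spectrum, Lin and Cevher (2020) obtain the rate $N^{-1/2}$ for $m\le N^\beta$ with $\beta<1/2$. Lin, Wang and Zhou (2020) allow $m\lesssim\sqrt N/\log^3N$ and call for better ways to combine local estimates. Their multi-round method has the same ceiling.

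Methods that allow any $m$ pay in the dimension. With logarithmic messages, Salehkaleybar, Sharifnassab and Golestani (2021) obtain parameter error about $m^{-1/\max(d,2)}n^{-1/2}$. Huggins, Adams and Broderick (2017) approximate the loss by a polynomial of degree $k$ and send about $d^k$ moments.

**Lower Bounds and Interaction.** Arjevani and Shamir (2015) prove that one round can require $\Omega(d^2)$ bits even when the local objectives are similar. They point out that their bounds do not cover randomly partitioned data, which is our setting. For logistic regression, the Newton methods of Zhang and Xiao (2015) and Bullins et al. (2021) communicate at every Newton step. We know of no published one-round protocol that attains the pooled logistic rate for all $m,n,d$ with $n^{o(1)}$ vectors.

**Borrowed Tools.** Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) use independent copies to estimate analytic losses without bias. Our one-pass solver follows the analysis of averaged stochastic gradient descent by Bach and Moulines (2013). Newton paths with decreasing regularization appear in Marteau-Ferey, Bach and Rudi (2019) and Doikov (2023). The bound on squared step lengths is the proximal point argument of Rockafellar (1976). Matching expensive terms with cheap approximations is in the spirit of multilevel Monte Carlo (Giles, 2008). The server's correction is a control variate, as in Johnson and Zhang (2013).

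## 2 Problem Statement

An example is $\xi=(x,y)\sim P$, with $x\in\mathbb R^d$ and $\|x\|\le1$. The risk $F(w)=\mathbb E\,\ell(\langle w,x\rangle,y)$ is finite. We assume that it has a minimizer $w^*$ over $\mathbb R^d$ with $\|w^*\|\le B$, where $B\ge1$ is known. Nothing else is assumed about $P$.

Put $A=2B+2$. Primes denote derivatives in the first argument. We call the loss *regular* if the following hold for every $y$:

- $\ell(\cdot,y)$ is $C^2$, with $0\le\ell''\le1$ on $\mathbb R$ and $\ell''\ge1/\kappa$ on $[-A,A]$.
- $\ell'(\cdot,y)$ has a bounded holomorphic extension to a complex neighborhood of $[-A,A]$.

The constant $\kappa\ge1$, the neighborhood and the bound must not depend on $y$. The logistic and probit losses are regular. With bounded labels, so are the pseudo-Huber and squared losses.

### 2.1 Protocol Evaluation

Each machine receives $n$ independent examples and sends one message. The server outputs $\hat w$, and we measure $F(\hat w)-F(w^*)$. Communication is counted in vectors of $\mathbb R^d$, with a labeled example counting as one vector. The following standard bound sets the benchmark. Its proof is in Appendix A.

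**Claim 1.** *For the logistic loss and $d\ge\lceil\sqrt N\rceil$, every learner with $N$ examples has excess risk $\Omega(N^{-1/2})$ with probability at least $1/7$ for some $P$.*

### 2.2 Notation

Constants $C$ depend only on $B$ and the loss. We assume that $n$ exceeds such a constant. Otherwise the machines can send all their data, and projected stochastic gradient descent gives the desired rate.

For a function $g(z,y)$, let $g[u]$ denote $\xi\mapsto g(\langle u,x\rangle,y)$. We write $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$ for the inner product and norm of $L^2(P)$. The symbol $\mathbb E_P$ integrates over $\xi$ only. Let $\Sigma=\mathbb E_P[xx^\top]$, and define
$$\|w\|_\Sigma^2=w^\top\Sigma w,\qquad \|w\|_\nu^2=\|w\|^2+\|w\|_\Sigma^2/\nu,\qquad \Pi_\nu f=(\Sigma+\nu)^{-1}\mathbb E_P[xf].$$
Then $\operatorname{tr}\Sigma\le1$, and Cauchy–Schwarz gives
$$\|\Pi_\nu f\|_\nu\le\|f\|_P/\sqrt\nu,\qquad \|(\Sigma+\nu)^{-1}g\|_\nu\le\|g\|/\nu.\tag{1}$$

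For a large constant $C_0\ge4\kappa$, set
$$L=\ln n,\quad R=L^{1/4},\quad T=\lceil5L/\ln L\rceil,\quad D=\lceil C_0\ln L\rceil,\quad K=\lceil C_0L\rceil,$$
$$S=D^{6T},\quad b=\lfloor n/S^2\rfloor,\quad v=S/b,\quad \mu=\max\{S^7/n,\ N^{-1/2}\}.$$
The number $\mu\le1$ is the weight that the machines leave on the prior. Note that $S=n^{O(\log\log\log n/\log\log n)}$ and that $S/2^T$ exceeds any fixed power of $L$. Since $v\le2S^3/n$,
$$b\mu\ge S^5/2,\qquad \frac v\mu\le\frac2{S^4},\qquad \frac v{m\mu^2}\le2S^3,\qquad \frac{v^2}\mu\le\frac4{Sn}.\tag{2}$$

We use two classical facts. By Markov's polynomial inequality, a polynomial of degree $k$ that is bounded by $G$ on $[-A,A]$ has derivative at most $Gk^2$ there. By Bernstein's theorem, a function that is bounded and holomorphic near an interval has geometrically decaying Chebyshev coefficients (Trefethen, 2013, Theorem 8.1).

Truncating the Chebyshev series of $\ell'$ therefore gives polynomials $q_j(\cdot,y)$ of degree at most $jD$, for $j\ge1$, and $q(\cdot,y)$ of degree at most $K$, such that on $[-A,A]$
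$$|\ell'-q_j|+|\ell''-q_j'|\le L^{-3j},\qquad |\ell'-q|+|\ell''-q'|\le1/n.\tag{3}$$
Also $|\ell'''|\le C_3$ on this interval, for a constant $C_3$.

## 3 Warm Up: the Omniscient Path

We first consider an optimizer that knows $P$. It uses only sums, products, polynomials and ridge regressions, because these are the operations that a machine can imitate without bias.

Fix a constant $c>0$ with $\kappa c\le1/5$ and $C_3\kappa^{3/2}c\le1/2$. Put $\gamma=1-1/(2\kappa)$. A *schedule* is a sequence $(\nu_0,\dots,\nu_t)$ with $t\le T$ such that
$$\nu_0=\max\{1,\ \sup_y|\ell'(0,y)|/c\},\qquad \nu_{i+1}\in\{9\kappa^2\nu_i,\ \nu_i/R\},$$
and $\nu_i\ge\mu$ for $i<t$. There are fewer than $2^{T+1}$ schedules.

The path starts at $u_0=0$. Given $u_0,\dots,u_t$, define the functions
$$a_t=1-q_1'[u_t],\qquad p_t=q_1[u_t]+\sum_{j=1}^t(q_{j+1}-q_j)[u_{t-j}]+(\ell'-q_{t+1})[0].$$
The function $p_t$ approximates $\ell'[u_t]$. It evaluates its high-degree terms at old iterates, which will be cheaper to estimate.

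If $\nu=\nu_t\ge\mu$, set $h_0=0$ and
$$f_i=a_t\langle h_i,x\rangle-p_t,\qquad h_{i+1}=(I-E_\nu)\Pi_\nu f_i\quad(0\le i<D),\qquad u_{t+1}=u_t+h_D.\tag{4}$$
The matrix $E_\nu$ is specified in Section 4. For now we need only that it is a function of $\Sigma$ with $0\preceq E_\nu\preceq L^{-2}I$.

A schedule is *valid* if it decreases only after short steps: $\nu_{i+1}=\nu_i/R$ implies $\|u_{i+1}-u_i\|\le c/(2R)$.

**Theorem 1 (The Path Is Accurate and Has Few Long Steps).** *Let $(\nu_0,\dots,\nu_t)$ be valid.*

1. *We have $\|u_t-w^*\|^2+\frac12\sum_{i<t}\|u_{i+1}-u_i\|^2\le B^2+1$ and $\|u_t-w^*\|_{\nu_t}\le B+2$.*
2. *If $\nu_t\ge\mu$, then $|a_t|\le\gamma$, $|p_t|\le C$, $\|h_i\|_{\nu_t}\le1/2$ and $\|\Pi_{\nu_t}f_i\|\le1$ throughout (4).*

By part 1, only $O(R^2)=O(\sqrt L)$ steps can be long. Every other step lets us divide $\nu$ by $R$, so $T$ steps suffice to reach $\mu$.

*Proof of Theorem 1.* We show by induction that
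$$\|(\Sigma+\nu_t)^{-1}\nabla F(u_t)\|_{\nu_t}\le c\tag{5}$$
and that the first quantity in part 1 is at most $B^2+Ct/L$. Since $T=o(L)$, the latter implies the first bound of part 1 and $\|u_t\|\le2B+1$. Both statements hold at $t=0$, by (1). The next lemma, proved in Appendix B, identifies (4) as a Newton step.

**Lemma 1.** *Suppose that (5) holds, $\nu=\nu_t\ge\mu$, $\|u_i\|\le A$ for $i\le t$, and $\|u_{i+1}-u_i\|_{\nu_i}\le1$ for $i<t$. Let $\Delta=-(\nabla^2F(u_t)+\nu)^{-1}\nabla F(u_t)$. Then $\|\Delta\|_\nu\le\kappa c$, $\|h_D-\Delta\|_\nu\le1/L$, and part 2 holds.*

The hypotheses follow from the induction and from part 2 at earlier times. Write $h=h_D$ and $u'=u_{t+1}$. Then $\|h\|_\nu\le2\kappa c$ and $\|u'\|\le A$.

Let $r=\ell'[u']-\ell'[u_t]-\ell''[u_t]\langle\Delta,x\rangle$. Taylor's theorem gives $|r|\le\frac{C_3}2\langle h,x\rangle^2+|\langle h-\Delta,x\rangle|$. Hence
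$$\nabla F(u')=-\nu\Delta+\mathbb E_P[xr],\qquad \|r\|_P\le\sqrt\nu\Big(\frac{\|h\|}{2\sqrt\kappa}+\frac1L\Big).\tag{6}$$
Regularity gives $\langle\nabla F(u'),u'-w^*\rangle\ge\|u'-w^*\|_\Sigma^2/\kappa$. Therefore
$$\nu\langle\Delta,u'-w^*\rangle\le\|r\|_P\|u'-w^*\|_\Sigma-\|u'-w^*\|^2_\Sigma/\kappa\le\kappa\|r\|_P^2/4 .$$
Using (6) and $\|h-\Delta\|\le1/L$, we obtain
$$\|u'-w^*\|^2=\|u_t-w^*\|^2-\|h\|^2+2\langle h,u'-w^*\rangle\le\|u_t-w^*\|^2-\tfrac12\|h\|^2+C/L .$$

It remains to check (5) at $\nu'=\nu_{t+1}$. By (1) and (6), its left side is at most
$$\frac\nu{\nu'}\|\Delta\|+\sqrt{\frac\nu{\nu'}}\Big(\frac{\|h\|}2+\frac1L\Big).$$
If $\nu'=9\kappa^2\nu$, this is at most $c/9+2c/3$. If $\nu'=\nu/R$, validity bounds it by $c/2+c/4+2R/L$. Both are at most $c$, which completes the induction.

Finally, (5) gives $\|u_t-w^*\|_\Sigma^2/\kappa\le\langle\nabla F(u_t),u_t-w^*\rangle\le c\nu_t\|u_t-w^*\|_{\nu_t}$. Thus $X=\|u_t-w^*\|_{\nu_t}$ satisfies $X^2\le B^2+1+X/5$, and so $X\le B+2$. ∎

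## 4 Unbiased Reports of the Path

A machine cannot follow this path, but it can produce a random vector whose mean does. Call a set of $2b$ examples a *block*. A *report of size $s$* is computed from at most $s$ blocks, without knowledge of $P$. There are two kinds.

- A report $\hat u$ of a vector $u$ has $\mathbb E\hat u=u$ and $\operatorname{Cov}\hat u\preceq\frac sb\Sigma(\Sigma+\mu)^{-2}$.
- A report $\hat f$ of a function $f$ has $\mathbb E\hat f(\xi)=f(\xi)$ and $\operatorname{Var}\hat f(\xi)\le\frac s{b\mu}$ for every $\xi$. It also has $\operatorname{Var}\langle\hat f,\varphi\rangle_P\le\frac sb\|\varphi\|_P^2$ for every $\varphi\in L^2(P)$.

The last condition says that the noise is spread over many directions. This prevents a weakly regularized regression from amplifying it.

**Theorem 2 (The Path Can Be Reported).** *For each schedule there are procedures, each using at most $S$ blocks, with the following property. If the schedule is valid, they give a report of $u_t$ of size $S$. If also $t<T$ and $\nu_t\ge\mu$, they give a report of $u_{t+1}-u_t$ of size $S$.*

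The key point is that sizes only add in the inner loop of (4).

*Proof of Theorem 2.* We need a rule for each operation. The *polar form* of a polynomial of degree at most $k$ replaces each power $z^j$ by the average of all products of $j$ distinct variables among $z_1,\dots,z_k$.

**Lemma 2 (Sums, Products and Polynomials).** *Let all reports below be independent.*

*(a) Sizes add under sums. If $\hat u$ has size $s$, so does the function $\langle\hat u,x\rangle$.*

*(b) Let $|f|\le\gamma$ and $|g|\le1$ have reports of sizes $s\le(1-\gamma^2)b\mu$ and $s'$. Then $\hat f\hat g$ is a report of $fg$ of size $s+s'$.*

*(c) Let $g(\cdot,y)$ have degree at most $k$ and be bounded by $G\ge1$ on $[-A,A]$. Let $\|u\|\le A$, and let $\hat u_1,\dots,\hat u_k$ be reports of $u$ of size $s\le b\mu/k^4$, with average $\bar u$. The polar form of $g$ at $z_i=\langle\hat u_i,x\rangle$ is a report of $g[u]$ of size $2G^2k^4s$. It equals $g[u]+g'[u]\langle\bar u-u,x\rangle+e$, where $e$ is centered and*
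$$\mathbb E\langle e,\varphi\rangle_P^2\le G^2k^8\frac{s^2}{b^2\mu}\|\varphi\|_P^2 .$$

For regression, take $2\beta$ fresh examples, set $\eta=1/(4+4\nu)$ and $w_0=0$, and run
$$w_i=w_{i-1}+\eta\big[(\hat f(\xi_i)-\langle w_{i-1},x_i\rangle)x_i-\nu w_{i-1}\big].\tag{7}$$
The output is the average of $w_{\beta+1},\dots,w_{2\beta}$.

**Lemma 3 (One Pass).** *Let $\hat f$ have mean $f$, and let $G\ge1$. Suppose that $\sup_\xi\mathbb E\hat f(\xi)^2\le G$, $\|\Pi_\nu f\|^2\le G$, and $\operatorname{Var}\langle\hat f,\varphi\rangle_P\le\nu\|\varphi\|_P^2$ for all $\varphi$. Then the output of (7) is $(I-E)\Pi_\nu\hat f+\zeta$, where*
$$\mathbb E[\zeta\mid\hat f]=0,\qquad \mathbb E\zeta\zeta^\top\preceq\frac{24G}\beta\Sigma(\Sigma+\nu)^{-2}.$$
*The matrix $E$ is a function of $\Sigma$ determined by $\nu$ and $\beta$, and $0\preceq E\preceq e^{-\beta\min(\nu,1)/8}I$.*

Both lemmas are proved in Appendix C. We define $E_\nu$ in (4) to be this matrix for $\beta=b$. By (2), it is at most $L^{-2}I$ when $\nu\ge\mu$.

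If $\hat f$ has size $s$, then $\operatorname{Cov}\mathbb E_P[x\hat f]\preceq\frac sb\Sigma$. So for $s\le b\mu$ and $\nu\ge\mu$, one pass yields a vector report of size $s+24G$.

Now carry out (4) on reports, using a fresh independent copy whenever a quantity is used. Theorem 1 supplies the required bounds on the means. Suppose that $u_i$ has a report of size $D^{6i}$ for each $i\le t$. By Lemma 2(a) and (c), $a_t$ and $p_t$ have reports of size at most
$$C\sum_{j=0}^t\big((j+1)D\big)^4D^{6(t-j)}\le CD^{6t+4}.$$
By Lemmas 2(b) and 3, passing from $h_i$ to $h_{i+1}$ adds at most $CD^{6t+4}$ to the size. Hence $h_D$ and $u_{t+1}$ have reports of size $CD^{6t+5}\le D^{6(t+1)}$.

All sizes are at most $S$ and all degrees are at most $L^2$, so (2) verifies the size conditions of the lemmas. The count of blocks does not depend on validity. ∎

## 5 Optimal Aggregation in One Round

**Theorem 3 (One Round Is Enough).** *For every regular loss and all $m,n,d$, there is a one-round protocol in which each machine sends at most $S^{12}=n^{o(1)}$ vectors and, for every $P$ as in Section 2,*
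$$F(\hat w)-F(w^*)\le C/\sqrt{mn}\qquad\text{with probability at least }9/10 .$$

Two obstacles remain. The machines do not know which schedule is valid, so they report on all schedules and let the server choose. Moreover, plain averaging leaves a bias of order $\mu$ and a variance inflated by a power of $S$. A final balancing step deals with both.

*Proof of Theorem 3.* Each machine splits its data into four parts of $\lfloor n/4\rfloor$ examples. Each part has room for $(K+1)S$ blocks. The same data are reused across schedules.

**Choosing the Schedule.** From part 1, each machine sends two independent reports of $u_{t+1}-u_t$ for every schedule with $t<T$ and $\nu_t\ge\mu$. The server averages the first reports and the second reports separately. The inner product of the two averages estimates $\|u_{t+1}-u_t\|^2$.

Starting from $\nu_0$, the server sets $\nu_{t+1}=\nu_t/R$ if this estimate is at most $c^2/(9R^2)$. Otherwise it sets $\nu_{t+1}=9\kappa^2\nu_t$. It stops when $\nu_t<\mu$ or $t=T$.

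**Lemma 4.** *With probability at least $0.95$, the chosen schedule is valid and its endpoint $u$ satisfies $\|u\|\le A$ and $\|u-w^*\|_\mu\le B+2$.*

Condition on part 1 and on this event. The machines perform the remaining steps for every schedule, and the server reads only the messages for the chosen one.

From part 2, machine $j$ makes $K+1$ independent reports $\hat u_{j0},\dots,\hat u_{jK}$ of $u$. Its *forecast* $\hat p_j$ is the polar form of $q$ at the last $K$ of them. This forecast has mean $q[u]$, and (3) gives
$$\|q[u]-\ell'[w^*]\|_P\le C\sqrt\mu.\tag{8}$$
For logistic regression, $\hat p_j$ estimates the predicted probability minus the label.

**Many Machines: $\mu>N^{-1/2}$.** Machine $j$ sends:

- the $K$ vectors that define $\hat p_j$;
- the average $g_j$ of $\hat p_j(\xi)x$ over part 3;
- $S^{11}$ examples from part 4, once for all schedules.

Let $\bar p$ and $\bar g$ be the averages over machines. Starting from $0$, the server makes one pass of projected gradient descent on $\{\|w\|\le B\}$ over the received examples. It uses step size $n/(S^{11}\sqrt N)$ and the gradient estimate
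$$\big(\ell'[w](\xi)-\bar p(\xi)\big)x+\bar g .\tag{9}$$
It outputs the average iterate. The average forecast stands in for $\ell'[w^*]$, so the received examples need only measure a small difference.

**Lemma 5.** *In this case, $\mathbb E F(\hat w)-F(w^*)\le C/\sqrt N$.*

**Few Machines: $\mu=N^{-1/2}$.** Here the bias is already small enough, and each machine cancels its own excess variance. Let $\omega_j(\xi)\in[1/\kappa,1]$ be $\ell''(z,y)$, where $z$ is $\langle\hat u_{j0},x\rangle$ clipped to $[-A,A]$. Let $\bar u_j$ be the average of $\hat u_{j1},\dots,\hat u_{jK}$, and put
$$\hat f_j=\omega_j\langle\bar u_j,x\rangle-\hat p_j .$$
The machine runs (7) on part 3, with features $\sqrt{\omega_j}\,x$, target $\hat f_j/\sqrt{\omega_j}$, $\nu=\mu$ and $\beta=\lfloor n/8\rfloor$. It sends the result, and the server averages these vectors.

**Lemma 6.** *In this case too, $\mathbb E F(\hat w)-F(w^*)\le C/\sqrt N$.*

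Lemmas 4–6 are proved in Appendix D. Markov's inequality now gives the risk bound. Each machine sends at most $2^{T+1}(K+3)+S^{11}\le S^{12}$ vectors. ∎

## 6 Conclusion

Machines that neglect most of their prior let a server match pooled learning in one round. This holds for any number of machines and any regular loss, including misspecified logistic regression.

The result has limitations. First, it is asymptotic: the exponent in $n^{o(1)}$ decays very slowly, and the constants grow quickly with $B$. We do not know whether a constant number of vectors suffices. Second, we count real vectors and do not analyze bit precision. Third, with many machines the protocol shares some raw examples, so it offers no privacy. Finally, the proof relies on analyticity and does not cover the hinge loss.

## A Proof for Section 2

*Proof of Claim 1.* Let $k=\lceil\sqrt N\rceil$, and let $x$ be uniform on the first $k$ basis vectors. Draw $w^*$ uniformly from $\{\pm k^{-1/2}\}^k$, and draw labels from the logistic model.

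Flipping one sign changes the law of the sample by KL divergence at most $N/(2k^2)\le1/2$. By Pinsker's inequality, any learner gets each sign wrong with probability at least $1/4$. Hence, with probability at least $1/7$, at least $k/8$ signs are wrong. Each wrong sign adds $\Omega(k^{-2})$ to the risk. ∎

## B Proof for Section 3

*Proof of Lemma 1.* The bounds on $|a_t|$ and $|p_t|$ follow from (3).

If every argument in the definition of $p_t$ were $u_t$, the sum would telescope to $\ell'[u_t]$. By (3), $q_{j+1}-q_j$ is $2L^{-3j}$-Lipschitz and $\ell'-q_{t+1}$ is $L^{-3(t+1)}$-Lipschitz. Since $\nu_{t-i}\le R^i\nu$, we have $\|u_t-u_{t-j}\|_\Sigma\le jR^{j/2}\sqrt\nu$. Thus
$$\|p_t-\ell'[u_t]\|_P\le\sum_{j\ge1}3L^{-3j}jR^{j/2}\sqrt\nu\le L^{-2}\sqrt\nu .$$

The Newton step satisfies
$$\Delta=\Pi_\nu\big((1-\ell''[u_t])\langle\Delta,x\rangle-\ell'[u_t]\big).$$
By (1) and (5), $\|\Delta\|_\nu\le(1-1/\kappa)\|\Delta\|_\nu+c$. So $\|\Delta\|_\nu\le\kappa c$.

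Subtracting this equation from (4) gives
$$h_{i+1}-\Delta=(I-E_\nu)\Pi_\nu\Big(a_t\langle h_i-\Delta,x\rangle+(\ell''-q_1')[u_t]\langle\Delta,x\rangle-(p_t-\ell'[u_t])\Big)-E_\nu\Delta .$$
Since $E_\nu$ commutes with $\Sigma$, (1) yields $\|h_{i+1}-\Delta\|_\nu\le\gamma\|h_i-\Delta\|_\nu+3L^{-2}$. Therefore
$$\|h_i-\Delta\|_\nu\le\gamma^i\kappa c+6\kappa L^{-2}.$$
As $\gamma^D\le L^{-2}$, this is at most $1/L$ for $i=D$. For every $i$, it gives $\|h_i\|_\nu\le1/2$. Finally, $\|\Pi_\nu f_i\|\le2\|h_{i+1}\|\le1$. ∎

## C Proofs for Section 4

*Proof of Lemma 2.* (a) Variances of independent terms add. For the second statement, use $\Sigma(\Sigma+\mu)^{-2}\preceq(\Sigma+\mu)^{-1}$. The quadratic form of $(\Sigma+\mu)^{-1}$ is at most $1/\mu$ at $x$. By (1), it is at most $\|\varphi\|_P^2$ at $\mathbb E_P[x\varphi]$.

(b) Write $\hat f\hat g-fg=\hat f(\hat g-g)+(\hat f-f)g$. The two terms are uncorrelated, and $\mathbb E\hat f(\xi)^2\le1$. This gives the pointwise bound. Conditioning on $\hat f$,
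$$\mathbb E\langle\hat g-g,\hat f\varphi\rangle_P^2\le\frac{s'}b\,\mathbb E\|\hat f\varphi\|_P^2\le\frac{s'}b\|\varphi\|_P^2 .$$
The other term contributes at most $\frac sb\|g\varphi\|_P^2\le\frac sb\|\varphi\|_P^2$.

(c) Let $\varepsilon_i=\langle\hat u_i-u,x\rangle$. Let $e_j$ be the average of all products of $j$ distinct $\varepsilon_i$. The polar form equals
$$\sum_{j=0}^k\frac{g^{(j)}[u]}{j!}\,e_j ,$$
because both expressions are symmetric, are affine in each $\varepsilon_i$, and agree when all $\varepsilon_i$ are equal.

For $j\ge1$, the $e_j$ are centered and mutually uncorrelated. Put $\rho=s/(b\mu)\le k^{-4}$. By convexity and independence, $\mathbb Ee_j(\xi)^2\le\rho^j$. Conditioning on all factors but one, as in (b), gives
$$\mathbb E\langle e_j,\varphi\rangle_P^2\le\frac sb\rho^{j-1}\|\varphi\|_P^2 .$$
Markov's polynomial inequality gives $|g^{(j)}[u]|\le Gk^{2j}$. Summing over $j\ge1$ proves the size bound, since $\sum_{j\ge1}(j!)^{-2}<2$. Summing over $j\ge2$ proves the bound on $e$. ∎

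*Proof of Lemma 3.* Put $J=I-\eta(\Sigma+\nu)$. Let $\zeta_i$ be $(\hat f(\xi_i)-\langle w_{i-1},x_i\rangle)x_i$ minus its conditional mean given $\hat f$ and the past. Then
$$w_i=(I-J^i)\Pi_\nu\hat f+\eta\sum_{k\le i}J^{i-k}\zeta_k .$$

We show by induction that $\mathbb E\zeta_i\zeta_i^\top\preceq12G\Sigma$. We have $\operatorname{Cov}\Pi_\nu\hat f\preceq\nu\Sigma(\Sigma+\nu)^{-2}\preceq I$ and $\eta^2\sum_{k\ge0}J^{2k}\Sigma\preceq\eta I\preceq I/4$. So for each fixed $\xi$,
$$\mathbb E\langle w_{i-1},x\rangle^2\le G+1+3G\le5G .$$
It follows that $\mathbb E(\hat f(\xi)-\langle w_{i-1},x\rangle)^2\le12G$. Since $\xi_i$ is independent of $(\hat f,w_{i-1})$, the induction closes.

Averaging the iterates gives $E=\beta^{-1}\sum_{i=\beta+1}^{2\beta}J^i$. This obeys the stated bound because $\eta\nu\ge\min(\nu,1)/8$. The coefficient of each $\zeta_k$ in the average is a function of $\Sigma$ between $0$ and $(\Sigma+\nu)^{-1}/\beta$. Adding the $2\beta$ uncorrelated terms gives the covariance bound. ∎

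## D Proofs for Section 5

*Proof of Lemma 4.* Fix a valid schedule with $t<T$ and $\nu_t\ge\mu$, and let $h=u_{t+1}-u_t$. The two averages are independent. Each has mean $h$ and covariance $V\preceq\frac vm\Sigma(\Sigma+\mu)^{-2}$. By (2), $\|V\|\le2S^{-4}$ and $\operatorname{tr}V\le2S^3$. Their inner product therefore has mean $\|h\|^2$ and variance
$$2h^\top Vh+\operatorname{tr}V^2\le5/S .$$
By Chebyshev's inequality and a union bound, all these estimates are within $1/L$ of their means, except with probability $2^{T+1}\cdot5L^2/S\le0.05$.

On this event, the server decreases $\nu$ only when $\|h\|\le c/(2R)$. By induction, its schedule stays valid. It increases $\nu$ only when $\|h\|^2\ge c^2/(10R^2)$. By Theorem 1, this happens at most $C\sqrt L$ times. If the server takes $T$ steps, then
$$\ln\nu_T\le C\sqrt L-(T-C\sqrt L)\frac{\ln L}4<-L\le\ln\mu .$$
So it always ends with $\nu_t<\mu$. The claim follows from Theorem 1 and $\|\cdot\|_\mu\le\|\cdot\|_{\nu_t}$. ∎

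*Proof of Lemma 5.* Put $\sigma^2=S^4\mu=S^{11}/n$. The server has $M=\sigma^2N$ examples, and its step size is $\eta=1/(\sigma^2\sqrt N)\le S^{-4}$. By (8), Lemma 2(c) and (2),
$$\mathbb E\|\bar p-\ell'[w^*]\|_P^2\le C\mu+\frac{CK^4v}{m\mu}\le C\mu(1+K^4S^3)\le\sigma^2 .$$
Let $e=\bar g-\mathbb E_P[\bar px]$. Part 3 is fresh and $\mathbb E\|\hat p_j\|_P^2\le C$, so $\mathbb E\|e\|^2\le C/N$.

Condition on $\bar p$ and $\bar g$. At a point $w$ with $\|w\|\le B$, the estimate (9) has mean $\nabla F(w)+e$. Its variance is at most $\|\ell'[w]-\bar p\|_P^2$. Moreover,
$$\|\nabla F(w)\|^2\le\|\ell'[w]-\ell'[w^*]\|_P^2\le\|w-w^*\|_\Sigma^2\le2\kappa\big(F(w)-F(w^*)\big).$$
So the second moment of (9) is at most
$$8\kappa\big(F(w)-F(w^*)\big)+2\|e\|^2+2\|\bar p-\ell'[w^*]\|_P^2 .$$

Let $\mathcal E$ be the average expected excess risk of the $M$ points at which (9) is evaluated. Expand the squared distance to $w^*$ at each step, use convexity, and telescope. This gives
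$$\mathcal E\le\frac{B^2}{2\eta M}+2B\,\mathbb E\|e\|+\eta\big(4\kappa\mathcal E+\mathbb E\|e\|^2+\sigma^2\big).$$
Here $4\kappa\eta\le1/2$ and $1/(\eta M)=\eta\sigma^2=N^{-1/2}$. Thus $\mathcal E\le C/\sqrt N$, and Jensen's inequality finishes the proof. ∎

*Proof of Lemma 6.* Consider one machine and drop the index $j$. Let $\Sigma_\omega=\mathbb E_P[\omega xx^\top]$, so that $\Sigma/\kappa\preceq\Sigma_\omega\preceq\Sigma$. The $\mu$-norms defined by $\Sigma$ and $\Sigma_\omega$ are equivalent, and for every vector $g$,
$$\|(\Sigma_\omega+\mu)^{-1}g\|_\mu\le\kappa\|(\Sigma+\mu)^{-1}g\|_\mu.\tag{10}$$

Given $\omega$, the mean of $\hat f$ is $f=\omega\langle u,x\rangle-q[u]$. Put $z=(\Sigma_\omega+\mu)^{-1}\mathbb E_P[xf]$. Since $\nabla F(w^*)=0$,
$$z=u-(\Sigma_\omega+\mu)^{-1}\big(\mu u+\mathbb E_P[x(q[u]-\ell'[w^*])]\big).$$
By (1), (8), (10) and Lemma 4, $\|z-w^*\|_\mu\le C$ for every $\omega$.

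This bound, Lemma 2(c) and (2) verify the hypotheses of Lemma 3 conditionally on $\omega$, with a constant $G$. The machine's output is therefore
$$(I-E)z+\chi,\qquad \chi=(I-E)(\Sigma_\omega+\mu)^{-1}\mathbb E_P[x(\hat f-f)]+\zeta ,$$
where $\mathbb E[\chi\mid\omega]=0$. Since $\|E\|\le e^{-\beta\mu/8}\le1/n$, we also have $\|(I-E)z-w^*\|_\mu\le C$.

It remains to bound $\chi$. By Lemma 2(c),
$$\hat f-f=(\omega-q'[u])\langle\bar u-u,x\rangle-e .$$
The weight $\omega$ is independent of $\bar u$. By (3) and $|\ell'''|\le C_3$, we have $\mathbb E(\omega-q'[u])^2\le Cv/\mu$ at every $\xi$. Hence (2) gives
$$\mathbb E\langle\hat f-f,\varphi\rangle_P^2\le CK^8\frac{v^2}\mu\|\varphi\|_P^2\le\frac1n\|\varphi\|_P^2 .$$
Taking $\varphi$ to be each coordinate of $x$ and summing yields $\mathbb E\|\mathbb E_P[x(\hat f-f)]\|^2\le1/n$. Together with (1), (10) and the bound on $\zeta$ from Lemma 3, this gives $\mathbb E\|\chi\|_\mu^2\le C/(n\mu^2)$.

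The vectors $\chi$ are centered and independent across machines. Therefore
$$\mathbb E\|\hat w-w^*\|_\mu^2\le C+\frac C{mn\mu^2}\le C .$$
Finally, $\ell''\le1$ gives $F(\hat w)-F(w^*)\le\frac12\|\hat w-w^*\|_\Sigma^2\le\frac\mu2\|\hat w-w^*\|_\mu^2$, and $\mu=N^{-1/2}$. ∎
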